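# The Exact Growth Rate of Common Belief

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents who privately observe finite, i.i.d. signals that identify a parameter are known to commonly learn it. How close to certainty is their common belief after $t$ periods? Let $Q_t$ be the largest $q$ for which the parameter is common $q$-belief. We determine $-\log(1-Q_t)$ at every date and history, up to an error of order $\log t$ that cannot be improved. It follows that $1-Q_t=e^{-\kappa t+o(t)}$ almost surely, where $\kappa>0$ is given by a formula in iterated certainty equivalents. In the absence of a public signal, conditional independence maximizes $\kappa$, while nearly public signals can make it arbitrarily small.

## 1 Introduction

A Bayesian who observes repeated informative signals learns at a known pace. The probability she assigns to a wrong parameter decays like $e^{-Dt}$, where $D$ is a relative entropy. If a mistake carries a large penalty $c$, she can safely act after about $(\log c)/D$ periods.

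How long must agents wait if they have to act together? Figure 1 shows a two-action version of the game that motivates Cripps, Ely, Mailath and Samuelson (2006, 2008; henceforth CEMS).

$$
\begin{array}{c|cc}
 & \text{Act} & \text{Wait}\\ \hline
\text{Act} & 1,1 & -c,0\\
\text{Wait} & 0,-c & 0,0
\end{array}
\qquad\qquad
\begin{array}{c|cc}
 & \text{Act} & \text{Wait}\\ \hline
\text{Act} & -c,-c & -c,0\\
\text{Wait} & 0,-c & 0,0
\end{array}
$$

*Figure 1: Payoffs under parameter $\theta$ (left) and under any other parameter (right).*

Joint action in equilibrium requires that $\theta$ be common $q$-belief with $1-q=1/(1+c)$, and half this value of $1-q$ suffices. The penalty that the agents can withstand at date $t$ is therefore governed by $Q_t$, the largest $q$ for which $\theta$ is then common $q$-belief. We call $L_t=-\log(1-Q_t)$ the *strength* of common belief.

The main theorem of CEMS (2006, Proposition 3) says that with finite i.i.d. signals, individual learning implies $Q_t\to1$ in probability. We replace this limit with a formula. For any finite number of agents, with no restriction on supports or correlation, we show that at every date and history

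$$L_t=t\min_n\Lambda_n(\hat\phi_{nt})+O(\log t).$$

Here $\hat\phi_{nt}$ is agent $n$'s empirical signal frequency. The function $\Lambda_n$ measures the most surprising step in the least surprising chain of the form "I may have seen this while you saw that, while I saw this, ..., while the parameter is not $\theta$."

As a result, $L_t/t$ converges almost surely to a constant $\kappa$, for which we give a formula, and $\kappa$ is positive exactly when each agent learns. The agents must wait about $(\log c)/\kappa$ periods. We also find the trade-off between the strength of common belief and the probability of attaining it, and we extend the formula for $\kappa$ to a class of continuous signals.

The results bear on several lines of work.

**Learning Efficiency.** The closest earlier result is that of Frick, Iijima and Ishii (2023). For *fixed* $q$, they show that the probability that common $q$-belief fails decays exponentially, with an exponent that depends only on the marginal signal distributions. Their bound is the endpoint $a=0$ of Proposition 3, which treats $1-q=e^{-at}$. Their proof and that of CEMS use exponential estimates, from which one could extract some linear lower bound on $L_t$. What is new here is the exact value, which requires a matching upper bound and depends on correlation.

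**Correlation and Commonality of Beliefs.** Awaya and Krishna (2025) show that conditionally independent signals can produce more common belief in the long run than correlated ones. In terms of $\kappa$, we show that independence is optimal among *all* finite structures with given marginals and no public signal. In such structures $Q_t$ is also eventually deterministic.

**Contagion.** Our upper bound is an infection argument in the tradition of Rubinstein (1989) and Morris, Rob and Shin (1995). Rospuskova, Tamuz and Zhang (2026) use such an argument to show that heavily overlapping information can prevent common learning on a network. Section 4 measures a related effect for two agents.

**Iterated Expectations.** Samet (1998) represents iterated expectations as a Markov chain, and CEMS build on this representation. Our formula for $\kappa$ replaces each expectation with a certainty equivalent. To prove that $\kappa>0$, we combine a theorem of Güntürk and Thao (2019) on products of projections with the monotonicity of relative entropy used by Frick, Iijima and Ishii.

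Section 2 sets out the model. Section 3 proves the main result and its consequences. Section 4 solves a binary example in which common learning is arbitrarily slow.

## 2 The Framework

### 2.1 A Model of Multi-Agent Learning

A parameter is drawn from a finite set $\Theta$, with $|\Theta|\ge2$, according to a prior whose smallest entry is $\underline p>0$. There are $N\ge2$ agents. Given parameter $\theta$, the signal profiles in periods $0,1,\dots$ are i.i.d. with distribution $\pi^\theta$ on $X_1\times\dots\times X_N$. Agent $n$ sees only the $n$th component $x_n$ of each profile, which has marginal distribution $\phi_n^\theta$. Her first $t$ signals form her history $h_{nt}$.

We write $P$ for the overall probability measure and $P^\theta$ for the measure given $\theta$. A *state* at date $t$ is a parameter together with a history for each agent. When signals are finite we discard states of probability zero. The true parameter $\theta$ is fixed throughout.

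### 2.2 Common $q$-Belief and Its Strength

For an event $F$ and $q\in[0,1]$, let

$$B^q_{nt}(F)=\{P(F\mid h_{nt})\ge q\},\qquad B^q_t(F)=\bigcap_nB^q_{nt}(F),\qquad C^q_t(F)=\bigcap_{k\ge1}[B_t^q]^k(F).$$

The agents *commonly learn* $\theta$ if $P^\theta(C_t^q(\theta))\to1$ for every $q<1$.

**Proposition 1 (Monderer and Samet (1989))** *The event $C_t^q(\theta)$ is the largest event $F$ such that $F\subset B_t^q(F)\cap B_t^q(\theta)$.*

**Definition 1** *At a state $\omega$, let $Q_t=\sup\{q:\omega\in C^q_t(\theta)\}$. The strength of common belief is $L_t=-\log(1-Q_t)\in[0,\infty]$.*

With finite signals there are finitely many events at date $t$, so the supremum is attained. Using strict inequalities in the definition of $B^q_{nt}$ would not change $Q_t$.

### 2.3 Public and Independent Signals

Two special cases indicate what to expect. If all signals are public, then $Q_t$ is the agents' shared posterior. Common belief then grows as fast as individual belief.

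With independent signals the situation is, informally, as follows. However strong her own evidence, agent 1 assigns probability about $e^{-at}$ to agent 2 having seen a given atypical frequency. Agent 2 would then assign probability about $e^{-dt}$ to a wrong parameter. If both probabilities exceed $1-q$, common $q$-belief fails. So $L_t$ is at most about $t\max\{a,d\}$.

With correlated signals, the move to an atypical frequency can be spread over many orders of belief. Each step is then less surprising, and only the most surprising step counts. The next section makes this precise.

## 3 The Rate of Common Learning

### 3.1 Assumptions and Notation

**Assumption 1 (Finite Signals)** *Each $X_n$ is finite.*

**Assumption 2 (Learning)** *For every agent $n$ and every $\theta'\ne\theta$, we have $\phi_n^{\theta'}\ne\phi_n^\theta$.*

Assumption 1 is maintained except in Section 3.5. Assumption 2 is used only where stated.

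Write $\phi_n=\phi_n^\theta$, let $S_n$ be its support, and let $s=\max_n|S_n|$. We use $D(\cdot\|\cdot)$ for relative entropy and $\|\cdot\|_1$ for the sum of absolute values. We write $\mu\cdot g=\sum_i\mu(i)g(i)$, with $0\cdot\infty=0$. For $i\in S_n$ and $j\in S_m$, define

$$M_{nm}(i,j)=\pi^\theta(x_m=j\mid x_n=i),\qquad \ell_n^{\theta'}(i)=\log\frac{\phi_n(i)}{\phi_n^{\theta'}(i)}\in(-\infty,\infty].$$

In particular, $M_{nn}$ is the identity. Let $b$ bound the absolute values of all finite $\log M_{nm}(i,j)$ and all finite $\ell^{\theta'}_n(i)$.

The *evidence* for $\theta$ in a frequency $\mu\in\Delta(S_n)$ is

$$d_n(\mu)=\min_{\theta'\ne\theta}\ \mu\cdot\ell_n^{\theta'}.$$

This function is lower semicontinuous. If $h_{nt}$ has empirical frequency $\hat\phi_{nt}=\mu$, Bayes' rule gives

$$\underline p\,e^{-td_n(\mu)}\le\frac{1-P(\theta\mid h_{nt})}{P(\theta\mid h_{nt})}\le\underline p^{-1}e^{-td_n(\mu)}.\tag{1}$$

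A *link* from $(n,\mu)$ to $(m,\nu)$ is a distribution $\gamma$ on $S_n\times S_m$ with marginals $\mu$ and $\nu$. Its cost is

$$J(\gamma)=\sum_{i,j}\gamma(i,j)\log\frac{\gamma(i,j)}{\mu(i)M_{nm}(i,j)}=\sum_i\mu(i)\,D\big(\gamma(\cdot\mid i)\,\|\,M_{nm}(i,\cdot)\big).$$

The cost is finite exactly when $\gamma$ vanishes wherever $M_{nm}$ does. On such links, $J$ is convex and continuous.

A *chain* from $(n,\mu)$ is a sequence $(n_0,\mu_0)=(n,\mu),(n_1,\mu_1),\dots,(n_k,\mu_k)$, with $k\ge0$, together with links $\gamma_r$ from $(n_{r-1},\mu_{r-1})$ to $(n_r,\mu_r)$. Its cost is

$$\max\{0,\ J(\gamma_1),\dots,J(\gamma_k),\ d_{n_k}(\mu_k)\}.$$

Let $\Lambda_n(\mu)\in[0,\infty]$ be the infimum of the costs of chains from $(n,\mu)$. Taking $k=0$, or prefixing a link $\gamma$ from $(n,\mu)$ to $(m,\nu)$ to a chain, gives

$$\Lambda_n(\mu)\le\max\{0,d_n(\mu)\},\qquad \Lambda_n(\mu)\le\max\{J(\gamma),\Lambda_m(\nu)\}.\tag{2}$$

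The distribution of $(x_n,x_m)$ under $\pi^\theta$ links $(n,\phi_n)$ to $(m,\phi_m)$ at no cost. Hence

$$\kappa\equiv\Lambda_n(\phi_n)$$

does not depend on $n$.

### 3.2 Preliminary Results: Chains are Enough

**Computing the cost**

**Lemma 1** *If $\operatorname{supp}\mu'\subset\operatorname{supp}\mu$, then $\Lambda_n(\mu')\le\Lambda_n(\mu)+b\|\mu'-\mu\|_1$. Hence $\Lambda_n$ is lower semicontinuous, and it is continuous at $\phi_n$.*

*Proof:* Take a chain of finite cost from $(n,\mu)$. Build a chain from $(n,\mu')$ using the same conditional distributions $\gamma_r(\cdot\mid i)$. By induction, $\operatorname{supp}\mu_r'\subset\operatorname{supp}\mu_r$ and $\|\mu'_r-\mu_r\|_1\le\|\mu'-\mu\|_1$.

Each relative entropy in the second expression for $J$ lies in $[0,b]$. For the $\theta'$ that attains $d_{n_k}(\mu_k)$, we have $|\ell^{\theta'}_{n_k}|\le b$ on the support of $\mu_k$. So the cost of the chain rises by at most $b\|\mu'-\mu\|_1$.

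Every distribution close enough to $\mu$ has support containing that of $\mu$, which gives lower semicontinuity. Upper semicontinuity at $\phi_n$ holds because $\phi_n$ has support $S_n$. ∎

For $\lambda>0$ and $g:S_m\to(-\infty,\infty]$, let

$$(\mathcal E^\lambda_{nm}g)(i)=-\lambda\log\sum_jM_{nm}(i,j)\,e^{-g(j)/\lambda}.$$

This is agent $n$'s certainty equivalent of $g(x_m)$, given $\theta$ and signal $i$, when she has constant risk tolerance $\lambda$.

**Lemma 2** *We have*

$$\kappa=\inf_{\substack{\theta'\ne\theta,\ k\ge0\\ n_0,\dots,n_k}}\ \ \sup_{\lambda_1,\dots,\lambda_k>0}\ \frac{\phi_{n_0}\cdot\big(\mathcal E^{\lambda_1}_{n_0n_1}\cdots\mathcal E^{\lambda_k}_{n_{k-1}n_k}\,\ell^{\theta'}_{n_k}\big)}{1+\lambda_1+\dots+\lambda_k}.\tag{3}$$

*Proof:* Fix $\theta'$ and $n_0,\dots,n_k$. For chains from $(n_0,\phi_{n_0})$ through these agents, put $f_0=\mu_k\cdot\ell_{n_k}^{\theta'}$ and $f_r=J(\gamma_r)$ for $r\ge1$. Then $\max_rf_r\ge0$, even when $k=0$. It therefore suffices to show that the minimum of $\max_rf_r$ over these chains equals the supremum in (3).

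The Gibbs variational formula states that

$$\min_\nu\{\lambda D(\nu\|\psi)+\nu\cdot g\}=-\lambda\log\sum_j\psi(j)e^{-g(j)/\lambda}.\tag{4}$$

Apply it to each row of $\gamma_k$, then to each row of $\gamma_{k-1}$, and so on. This shows that the numerator in (3) is the minimum over chains of $f_0+\sum_{r\ge1}\lambda_rf_r$.

Let $\Gamma$ be the set of chains on which every $f_r$ is finite. If $\Gamma$ is empty, both quantities are infinite. Otherwise $\Gamma$ is a compact convex polytope on which each $f_r$ is convex and continuous. The minimax theorem gives

$$\min_\Gamma\max_rf_r=\max_{\alpha\in\Delta(\{0,\dots,k\})}\ \min_\Gamma\sum_r\alpha_rf_r.$$

The inner minimum is continuous in $\alpha$, because the $f_r$ are bounded on $\Gamma$. We may thus take the supremum over strictly positive $\alpha$. These are exactly the vectors $(1,\lambda_1,\dots,\lambda_k)/(1+\sum_r\lambda_r)$. ∎

**Cheap chains stay close to expectations**

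Chains can be arbitrarily long, so small surprises could in principle add up to a large change in frequencies. The next two lemmas rule this out. The first is a special case of the main theorem of Güntürk and Thao (2019), and we include a proof for completeness.

Let $\Pi_n$ be conditional expectation given $x_n$. This is an orthogonal projection in the finite-dimensional space $L^2(\pi^\theta)$, whose norm we write as $\|\cdot\|$.

**Lemma 3** *There is $R<\infty$ such that, whenever each term of $g_0,\dots,g_k$ is obtained from the preceding one by applying some $\Pi_n$,*

$$\sum_{r=1}^k\|g_r-g_{r-1}\|\le R\|g_0\|.$$

*Proof:* Call the left side the *length* of the sequence, and call $(\|g_0\|^2-\|g_k\|^2)^{1/2}$ its *drop*. We show that the length is at most a constant times the drop, by induction on the size of the set $G$ of agents used. For one agent the constant is $1$, by Pythagoras' theorem.

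Suppose the constant $R'$ works for all proper subsets of $G$, and put $A=R'+1$. Let $W$ be the intersection of the ranges of $\Pi_n$ for $n\in G$. All the $g_r$ have the same projection on $W$, and subtracting it changes neither length nor drop. So assume $g_r\in W^\perp$. On $W^\perp$ the function $\max_{n\in G}\|g-\Pi_ng\|$ is a norm. Hence there is $\beta\ge1$ with $\|g\|\le\beta\max_{n\in G}\|g-\Pi_ng\|$ on $W^\perp$.

Cut the sequence into consecutive blocks, each ending at the first step by which it has used every agent in $G$. The last block may be incomplete. Apply the induction hypothesis to all but the last step of a block, and Pythagoras' theorem to that step. This shows that the length of each block is at most $A$ times its drop.

A complete block visits the range of every $\Pi_n$ with $n\in G$. Its starting point $g$ therefore satisfies

$$\|g\|\le\beta\cdot(\text{length of block})\le\beta A\cdot(\text{drop of block}).$$

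So its end point has norm at most $\zeta\|g\|$, where $\zeta=(1-(\beta A)^{-2})^{1/2}<1$. Summing over blocks, the total length is at most $A\|g_0\|/(1-\zeta)$. Finally, the first block is complete, so $\|g_0\|$ is at most $\beta A$ times the total drop. ∎

**Lemma 4** *If $\Lambda_n(\mu)=0$, there are an agent $m$ and $\nu\in\Delta(S_m)$ with $d_m(\nu)\le0$ and $D(\nu\|\phi_m)\le D(\mu\|\phi_n)$.*

*Proof:* Take a chain from $(n,\mu)$ of cost at most $a$. Write $M_r=M_{n_{r-1}n_r}$ and $\bar\mu=\mu M_1\cdots M_k$. Given $g_k:S_{n_k}\to[-1,1]$, define $g_{r-1}=M_rg_r$. Regard $g_r$ as the random variable $g_r(x_{n_r})$, so that $g_{r-1}=\Pi_{n_{r-1}}g_r$.

Let $\|\cdot\|_\infty$ be the maximum norm on the support of $\pi^\theta$. By Lemma 3 and the equivalence of norms, $\sum_r\|g_r-g_{r-1}\|_\infty\le R_1$, where $R_1$ depends only on $\pi^\theta$.

Since $\sum_jM_r(i,j)[g_r(j)-g_{r-1}(i)]=0$, we have

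$$\mu_r\cdot g_r-\mu_{r-1}\cdot g_{r-1}=\sum_{i,j}\big[\gamma_r(i,j)-\mu_{r-1}(i)M_r(i,j)\big]\big[g_r(j)-g_{r-1}(i)\big].$$

Only pairs with $M_r(i,j)>0$ contribute. Pinsker's inequality, $\|\nu-\psi\|_1^2\le2D(\nu\|\psi)$, then gives

$$|\mu_r\cdot g_r-\mu_{r-1}\cdot g_{r-1}|\le\sqrt{2a}\,\|g_r-g_{r-1}\|_\infty.\tag{5}$$

Sum over $r$ and note that $\mu\cdot g_0=\bar\mu\cdot g_k$. As $g_k$ was arbitrary, $\|\mu_k-\bar\mu\|_1\le R_1\sqrt{2a}$. Moreover, $\phi_nM_1\cdots M_k=\phi_{n_k}$, and a stochastic matrix cannot increase relative entropy. So $D(\bar\mu\|\phi_{n_k})\le D(\mu\|\phi_n)$.

Now take chains with $a\to0$. Along a subsequence the last agent is a fixed $m$, and $\mu_k$ and $\bar\mu$ converge to the same $\nu$. The conclusion follows because $d_m$ is lower semicontinuous and $D(\cdot\|\phi_m)$ is continuous. ∎

**From chains to beliefs**

Call a distribution *$t$-integral* if its entries are multiples of $1/t$. Only such distributions can be observed at date $t$. The classical rounding of network flows lets us round a whole chain with an error that does not depend on its length. Put

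$$\varepsilon_t=s^2(2+2\log t+b)/t.$$

**Lemma 5** *Consider a chain whose links have finite cost and whose start is $t$-integral. There is a chain with the same start and the same agents, with $t$-integral links $\tilde\gamma_r$ and end $\tilde\mu_k$, such that*

$$J(\tilde\gamma_r)\le J(\gamma_r)+\varepsilon_t\ \text{ for all }r,\qquad d_{n_k}(\tilde\mu_k)\le d_{n_k}(\mu_k)+\varepsilon_t.$$

*If $\mu_k$ is $t$-integral, then $\tilde\mu_k=\mu_k$.*

*Proof:* Form a network with nodes $(r,i)$, for $0\le r\le k$ and $i\in S_{n_r}$, and one further node $*$. Send flow $t\mu_0(i)$ from $*$ to $(0,i)$, flow $t\gamma_r(i,j)$ from $(r-1,i)$ to $(r,j)$, and flow $t\mu_k(j)$ from $(k,j)$ to $*$.

Flow is conserved at every node, so no node meets exactly one arc with noninteger flow. If there are any such arcs, they therefore contain an undirected cycle. Push flow around this cycle until one of its flows first becomes an integer, and repeat. The process ends with every flow rounded to an adjacent integer. Flows that were integers, including zeros, are unchanged. Dividing by $t$ gives the new chain.

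Let $u(z)=z\log z$. If $z,z'\in[0,t]$ and $|z-z'|\le1$, then $|u(z)-u(z')|\le1+\log t$. For a link of finite cost,

$$tJ(\gamma)=\sum_{i,j}u(t\gamma(i,j))-\sum_iu(t\mu(i))-\sum_{i,j}t\gamma(i,j)\log M_{nm}(i,j).$$

Each $t\gamma(i,j)$ moves by at most $1$, and each $t\mu(i)$ by at most $s$. So each of the first two sums moves by at most $s^2(1+\log t)$, and the third by at most $s^2b$. Finally, if $t\mu_k\cdot\ell_{n_k}^{\theta'}$ is finite, it moves by at most $sb$. ∎

We use a standard estimate (Cover and Thomas (2006, Theorem 11.1.4)). If $t$ independent draws are made from a distribution $\psi$ on at most $s$ points, and $\nu$ is $t$-integral, then

$$(t+1)^{-s}e^{-tD(\nu\|\psi)}\le\Pr(\text{the empirical frequency is }\nu)\le e^{-tD(\nu\|\psi)}.\tag{6}$$

Let $\hat\gamma$ be the joint empirical frequency of the signals of agents $n$ and $m$. For each $i$, apply (6) to the periods in which agent $n$ saw signal $i$. For every $t$-integral link $\gamma$ from $(n,\hat\phi_{nt})$ to agent $m$, this gives

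$$(t+1)^{-s^2}e^{-tJ(\gamma)}\le P^\theta(\hat\gamma=\gamma\mid h_{nt})\le e^{-tJ(\gamma)}.\tag{7}$$

For $\mu\in\Delta(S_n)$, call $(n,\mu)$ *$q$-viable* at date $t$ if $\hat\phi_{nt}=\mu$ at some state in $C_t^q(\theta)$.

**Lemma 6** *Let $\frac12\le q<1$ and $L=-\log(1-q)$.*

*(a) If $(n,\mu)$ is $q$-viable, then $td_n(\mu)\ge L-\log(2/\underline p)$.*

*(b) If $(n,\mu)$ is $q$-viable and a $t$-integral link $\gamma$ from $(n,\mu)$ to $(m,\nu)$ satisfies $tJ(\gamma)<L-\log2-s^2\log(t+1)$, then $(m,\nu)$ is $q$-viable.*

*(c) A state at which every $(n,\hat\phi_{nt})$ is $q$-viable belongs to $C_t^q(\theta)$.*

*Proof:* For (a) and (b), take a state in $C_t^q(\theta)$ with $\hat\phi_{nt}=\mu$. By Proposition 1, agent $n$ there assigns probability at least $q$ to $\theta$, and at least $q$ to $C^q_t(\theta)$.

By (1), $\underline p\,e^{-td_n(\mu)}\le(1-q)/q\le2e^{-L}$, which is (a).

By (7), she assigns probability at least $\frac12(t+1)^{-s^2}e^{-tJ(\gamma)}>1-q$ to the event $\hat\phi_{mt}=\nu$. This event must then intersect $C^q_t(\theta)$, which is (b).

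For (c), write $C_t^q(\theta)=\bigcap_nA_n$, where $A_n=\bigcap_{k\ge0}B^q_{nt}([B^q_t]^k(\theta))$. Membership in $A_n$ depends only on $h_{nt}$. It is also unaffected by permuting the periods, since $P$ is invariant under such permutations. So it depends only on $\hat\phi_{nt}$, and it holds whenever $(n,\hat\phi_{nt})$ is $q$-viable. ∎

### 3.3 The Strength of Common Belief

We can now state the main result.

**Proposition 2** *Let Assumption 1 hold, and put $\hat\Lambda_t=\min_n\Lambda_n(\hat\phi_{nt})$.*

*(a) There is a constant $K$ such that, at every date $t\ge1$ and every state with parameter $\theta$,*

$$t\hat\Lambda_t-K\log(t+1)\ \le\ L_t\ \le\ t\hat\Lambda_t+K\log(t+1).$$

*(b) $P^\theta$-almost surely, $L_t/t\to\kappa$, where $\kappa$ is given by (3).*

*(c) We have $\kappa>0$ if and only if Assumption 2 holds.*

*Proof:* We begin with the lower bound in (a), which is trivial if $\hat\Lambda_t=0$. For a finite $a>0$, let

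$$F=\{\theta\}\cap\{\Lambda_m(\hat\phi_{mt})\ge a\text{ for all }m\}.$$

Consider agent $n$ at a state in $F$. By (2), $d_n(\hat\phi_{nt})\ge a$. So by (1) she assigns probability at most $e^{-ta}/\underline p$ to parameters other than $\theta$.

Again by (2), every link from $(n,\hat\phi_{nt})$ to a pair $(m,\nu)$ with $\Lambda_m(\nu)<a$ costs at least $a$. For each $m$ there are at most $(t+1)^{s^2}$ $t$-integral links. Hence (7) gives

$$P^\theta\big(\Lambda_m(\hat\phi_{mt})<a\mid h_{nt}\big)\le(t+1)^{s^2}e^{-ta}.$$

It follows that $P(F\mid h_{nt})\ge q$ on $F$, where $1-q=[\underline p^{-1}+N(t+1)^{s^2}]e^{-ta}$. If $q\ge0$, then $F\subset B_t^q(F)\subset B_t^q(\theta)$, and Proposition 1 gives $F\subset C^q_t(\theta)$. Thus on $F$,

$$L_t\ge ta-\log\big[\underline p^{-1}+N(t+1)^{s^2}\big].$$

This inequality is trivial if $q<0$. Letting $a\uparrow\hat\Lambda_t$ proves the lower bound.

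For the upper bound, fix a state with parameter $\theta$, an agent $n$, and a chain from $(n,\hat\phi_{nt})$ of finite cost $a$. Lemma 5 gives a $t$-integral chain of cost at most $a+\varepsilon_t$. Suppose the state lies in $C^q_t(\theta)$ for some $q<1$ with

$$-\log(1-q)>t(a+\varepsilon_t)+\log(2/\underline p)+s^2\log(t+1).\tag{8}$$

Then $q>\frac12$, and the start of the rounded chain is $q$-viable. Applying Lemma 6(b) to each link in turn shows that its end is $q$-viable. Lemma 6(a) then gives $d_{n_k}(\tilde\mu_k)>a+\varepsilon_t$, a contradiction.

So $L_t$ is at most the right side of (8). Take the infimum over agents and chains. Since $t\varepsilon_t=O(\log(t+1))$, this completes (a).

Part (b) follows from (a), the strong law of large numbers, and Lemmas 1 and 2.

For (c), if Assumption 2 fails, then $d_n(\phi_n)=0$ for some $n$, and $\kappa=0$ by (2). Conversely, suppose $\kappa=0$. Lemma 4 with $\mu=\phi_n$ gives $m$ and $\nu$ with $D(\nu\|\phi_m)=0$ and $d_m(\nu)\le0$. Then $\nu=\phi_m$ and $\min_{\theta'\ne\theta}D(\phi_m\|\phi_m^{\theta'})=d_m(\phi_m)\le0$. So Assumption 2 fails. ∎

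Parts (b) and (c) contain the common learning theorem of CEMS. They also answer the question posed in the introduction.

**Corollary 1** *Suppose $0<\kappa<\infty$, and let $\tau(q)$ be the first date at which $\theta$ is common $q$-belief. Then, $P^\theta$-almost surely,*

$$\frac{\tau(q)}{-\log(1-q)}\to\frac1\kappa\quad\text{as }q\to1.$$

*Proof:* By Lemma 1, $\Lambda_n\le\kappa+2b$, so every $L_t$ is finite. Hence $\tau(q)\to\infty$. The result follows from $L_{\tau(q)-1}<-\log(1-q)\le L_{\tau(q)}$ and $L_t/t\to\kappa$. ∎

Because Proposition 2(a) holds at unlikely histories too, it also gives the probability of falling short of any given strength. For $a\ge0$, let

$$I(a)=\min_n\ \inf\{D(\mu\|\phi_n):\Lambda_n(\mu)\le a\},$$

with $\inf\emptyset=\infty$. This function is nonincreasing, so it equals its left limit $I(a-)$ at all but countably many $a>0$.

**Proposition 3** *Suppose $-t^{-1}\log(1-q_t)\to a\in[0,\infty)$, and let $\delta_t=1-P^\theta(C_t^{q_t}(\theta))$. Then*

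$$\limsup_t\tfrac1t\log\delta_t\le-I(a),\qquad\text{and, if }a>0,\qquad\liminf_t\tfrac1t\log\delta_t\ge-I(a-).$$

*Moreover, $I(a)>0$ if and only if $a<\kappa$, and*

$$I(0)=\min_m\ \inf\{D(\nu\|\phi_m):d_m(\nu)\le0\}.$$

*Proof:* Each $\Lambda_n$ is lower semicontinuous and $D(\cdot\|\phi_n)$ is continuous on the compact set $\Delta(S_n)$. So $I$ is right-continuous, and the infimum defining it is attained when finite. In particular, $I(a)=0$ exactly when $\kappa\le a$. The expression for $I(0)$ follows from (2) and Lemma 4.

Fix $a'>a$. For large $t$, Proposition 2(a) shows that common $q_t$-belief can fail only if $\hat\Lambda_t\le a'$. By (6), this has probability at most $N(t+1)^se^{-tI(a')}$. Let $a'\downarrow a$.

Conversely, suppose $\Lambda_n(\mu)<a$. Choose $t$-integral $\mu^t\to\mu$ with supports inside that of $\mu$. By Lemma 1, $\limsup_t\Lambda_n(\mu^t)<a$. By Proposition 2(a), for large $t$ common $q_t$-belief fails whenever $\hat\phi_{nt}=\mu^t$. By (6), this has probability $e^{-tD(\mu\|\phi_n)+o(t)}$. Optimize over $n$ and $\mu$. ∎

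When the marginals have full support, $I(0)$ is the smallest Chernoff distance between $\phi^\theta_m$ and $\phi_m^{\theta'}$. This is the index of Frick, Iijima and Ishii (2023).

### 3.4 The Role of Correlation

A *public signal* is a nonconstant random variable that, $\pi^\theta$-almost surely, is a function of $x_n$ for every $n$. There is none if, for example, $\pi^\theta$ has full support. Define

$$\kappa^{\rm ind}=\min_m\ \min_{\nu\in\Delta(S_m)}\max\{D(\nu\|\phi_m),\,d_m(\nu)\},$$

which depends only on the marginals.

**Proposition 4** *Let Assumptions 1 and 2 hold, and suppose there is no public signal.*

*(a) We have $\kappa\le\kappa^{\rm ind}$, with equality if the signals are pairwise independent given $\theta$.*

*(b) There is a deterministic sequence $L^*_t$ such that, $P^\theta$-almost surely, $L_t=L_t^*$ and $\hat\Lambda_t=\kappa$ for all large $t$. If $\kappa<\infty$, then $L_t^*=\kappa t+O(\log t)$.*

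*Proof:* Fix an agent $m$. Let $T=M_{m1}M_{12}\cdots M_{N-1,N}M_{Nm}$, which describes a tour from $m$ through all agents and back. On functions of $x_m$, $T$ acts as a product of projections that includes every $\Pi_n$. If it preserves the norm of a function, then every $\Pi_n$ fixes that function, which must therefore be constant. So $T$ has norm less than one on functions of mean zero, and $T^k(i,j)\to\phi_m(j)$.

Let $\Psi_k$ be the law of the Markov sequence of signals $z_0,\dots,z_v$ that starts from $\phi_m$ and makes $k$ tours. The distributions of its consecutive pairs are links of cost zero.

(a) Given $\nu\in\Delta(S_m)$, reweight $\Psi_k$ by $\nu(z_v)/\phi_m(z_v)$. The new law $\Psi'$ is again Markov. Its last marginal is $\nu$, and its first marginal is

$$\mu^k(i)=\phi_m(i)\sum_jT^k(i,j)\frac{\nu(j)}{\phi_m(j)}\ \longrightarrow\ \phi_m(i).$$

Let $\gamma_r$ be the distributions of its consecutive pairs. The chain rule for relative entropy gives

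$$D(\nu\|\phi_m)=D(\Psi'\|\Psi_k)=D(\mu^k\|\phi_m)+\sum_rJ(\gamma_r).$$

Hence $\Lambda_m(\mu^k)\le\max\{D(\nu\|\phi_m),d_m(\nu)\}$. Letting $k\to\infty$ and using Lemma 1 gives $\kappa\le\kappa^{\rm ind}$.

Now let the signals be pairwise independent, and take a chain of finite cost from $(n,\phi_n)$ that ends at $(m,\nu)$. Links from an agent to herself leave the frequency unchanged, so we may delete them. If no link remains, then $\nu=\phi_m$. Otherwise the last link costs $D(\gamma_k\|\mu_{k-1}\otimes\phi_m)\ge D(\nu\|\phi_m)$. In both cases the chain costs at least $\kappa^{\rm ind}$.

(b) Fix finite $0<a<a'<\kappa$, and choose $k$ so that $T^k$ is strictly positive. Then the distribution $\xi$ of $(z_0,z_v)$ under $\Psi_k$ is strictly positive. For $\mu$ and $\mu'$ near $\phi_m$,

$$\xi'=\xi+(\mu-\phi_m)\otimes\phi_m+\phi_m\otimes(\mu'-\phi_m)$$

is a distribution with marginals $\mu$ and $\mu'$. Reweight $\Psi_k$ by $\xi'(z_0,z_v)/\xi(z_0,z_v)$. The distributions of consecutive pairs then form a chain from $(m,\mu)$ to $(m,\mu')$. Its links have finite costs, which tend to zero as $\mu,\mu'\to\phi_m$.

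So each $\phi_m$ has a neighborhood $U_m$ on which $\Lambda_m>a'$, and in which any two points are joined by links costing at most $a$. By (2), $\Lambda_m$ is constant on $U_m$, and hence equals $\kappa$ there.

Let $\omega$ and $\omega'$ be states with parameter $\theta$ at which $\hat\phi_{mt}\in U_m$ for all $m$. For large $t$, Proposition 2(a) gives

$$L_t(\omega)>t(a+\varepsilon_t)+\log2+s^2\log(t+1).$$

Take any $q<Q_t(\omega)$ such that $-\log(1-q)$ also exceeds the right side. For each $m$, join agent $m$'s frequency at $\omega$ to her frequency at $\omega'$, and round this chain by Lemma 5. Both ends are preserved. By Lemma 6(b), every frequency at $\omega'$ is $q$-viable, and so $\omega'\in C_t^q(\theta)$ by Lemma 6(c).

Thus $Q_t(\omega')\ge Q_t(\omega)$, and by symmetry the two are equal. Let $L_t^*$ be the common value of $L_t$ at such states. The strong law of large numbers and Proposition 2(a) complete the proof. ∎

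An individual's log-odds typically fluctuate on the scale $\sqrt t$. By part (b), none of this fluctuation reaches the strength of common belief unless there is a public signal.

### 3.5 Continuous Signals

Formula (3) does not mention frequencies, and it remains valid beyond finite signal sets. Conditional probabilities are now computed from densities by Bayes' rule.

**Proposition 5** *Let each $X_n$ be a compact metric space with a Borel probability measure $\sigma_n$. Suppose that for every parameter the signal profile has a continuous, strictly positive density with respect to $\sigma_1\otimes\dots\otimes\sigma_N$. Define $\kappa$ by (3), with integrals in place of sums. Then $L_t/t\to\kappa$ $P^\theta$-almost surely, and $\kappa>0$ under Assumption 2.*

*Proof:* Fix $\epsilon>0$. Partition each $X_n$ into finitely many Borel cells so that every log-density varies by at most $\epsilon$ on each product of cells, and discard null cells. Replace each density by its average on each product of cells. We mark this new model with a tilde.

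In the new model, an agent's position within her cell tells her nothing further about the parameter or the other agents' cells. By induction on the order of belief, $\tilde L_t$ is the strength of common belief in the finite model whose signals are the cells. Cell histories have the same law in both models. So Proposition 2 gives $\tilde L_t/t\to\tilde\kappa$, $P^\theta$-almost surely.

At date $t$, conditional probabilities in the two models differ by a factor of at most $e^{2\epsilon t}$. Hence $q$-belief in an event in either model implies $q'$-belief in it in the other, where $1-q'=e^{2\epsilon t}(1-q)$. Belief operators are monotone, so the same holds for common belief. Thus $L_t$ and $\tilde L_t$ differ by at most $2\epsilon t$.

One-period log-likelihood ratios and conditional log-densities differ by at most $2\epsilon$ between the models. Therefore

$$\sup|\mathcal E^\lambda_{nm}g-\tilde{\mathcal E}^\lambda_{nm}\tilde g|\le\sup|g-\tilde g|+2\epsilon\lambda.$$

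The iterated certainty equivalents in (3) thus differ by at most $2\epsilon(1+\sum_r\lambda_r)$. The one from the new model is constant on cells, so it has the same expectation in both models. Hence $|\kappa-\tilde\kappa|\le2\epsilon$. Letting $\epsilon\to0$ along a sequence proves convergence.

For positivity, let $\eta>0$ be the ratio of the smallest to the largest value taken by the densities. In every finite approximation, $|\tilde\ell^{\theta'}_n|\le\log(1/\eta)$, and $\tilde M_{nm}(i,j)\ge\eta\sigma_m(j)$ for $n\ne m$. So each such matrix shrinks the oscillation $\max g-\min g$ of a function by the factor $1-\eta$.

Take a chain of finite cost $a$ from $(n,\tilde\phi_n)$, with links from an agent to herself deleted. Apply (5) with $g_k=\tilde\ell_{n_k}^{\theta'}$, where $\theta'$ attains the evidence at the end of the chain. Since $\|g_r-g_{r-1}\|_\infty$ is at most the oscillation of $g_r$, summing over $r$ gives

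$$a\ \ge\ \mu_k\cdot\tilde\ell^{\theta'}_{n_k}\ \ge\ D(\phi_{n_k}^\theta\|\phi_{n_k}^{\theta'})-2\epsilon-\frac{2\log(1/\eta)}{\eta}\sqrt{2a}.$$

Under Assumption 2, this bounds $\tilde\kappa$ away from zero as $\epsilon\to0$. ∎

## 4 An Example of Slow Common Learning

There are two agents and two equally likely parameters. Each signal names a parameter, and it is wrong with probability $\alpha\in(0,\frac12)$. In each period the agents receive the same draw with probability $\rho$, and independent draws otherwise. They are not told which has occurred.

We identify a frequency with the fraction $y$ of wrong signals. The evidence is then

$$d(y)=\beta(1-2y),\qquad\beta=\log\frac{1-\alpha}{\alpha}.$$

If $\rho=1$, signals are public and $\kappa=d(\alpha)$.

Suppose $\rho<1$, and let $J(y,z)$ be the least cost of a link from frequency $y$ for one agent to frequency $z$ for the other. This function is finite and convex on $[0,1]^2$, and it vanishes exactly when $z=\rho y+(1-\rho)\alpha$. Hence $J(y,y)$ rises continuously and strictly from zero on $[\alpha,\frac12]$, while $d$ falls to zero. So there is a unique $y^*\in(\alpha,\frac12)$ with $J(y^*,y^*)=d(y^*)$.

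**Proposition 6** *For $\rho<1$, we have $\kappa=d(y^*)$ and $0<\kappa\le\log(1/\rho)$. In particular, $\kappa\to0$ as $\rho\uparrow1$.*

*Proof:* Move from $\alpha$ to $y^*$ in small equal steps, alternating between the agents. The function $J$ is uniformly continuous on $[\alpha,y^*]^2$, and it is at most $d(y^*)$ on the diagonal of this square. Letting the steps shrink gives $\kappa\le d(y^*)$.

Conversely, a chain from $\alpha$ either ends at or below $y^*$, in which case it costs at least $d(y^*)$, or contains a link from some $y\le y^*$ to some $z>y^*$. If such a link has finite cost, it joins different agents.

Let $w_1=\rho+(1-\rho)\alpha$ and $w_0=(1-\rho)\alpha$. These are the probabilities that the other agent's signal is wrong when one's own is wrong and right, respectively. Applying (4) to each row of a link shows that for every real $v$,

$$J(y,z)\ge vz-y\log(1-w_1+w_1e^v)-(1-y)\log(1-w_0+w_0e^v).$$

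At $y=z=y^*$, equality holds for the $v$ at which the exponentially tilted rows produce frequency $y^*$. This $v$ is positive, because $y^*>\rho y^*+(1-\rho)\alpha$. For positive $v$ the right side is increasing in $z$ and, since $w_1\ge w_0$, nonincreasing in $y$. So the link costs at least $J(y^*,y^*)=d(y^*)$.

Finally, the link under which the two signals always agree costs at most $\log(1/\rho)$, because the diagonal entries of $M_{12}$ are at least $\rho$. Hence $J(y^*,y^*)\le\log(1/\rho)$. ∎

For $\alpha=\frac14$ the approximate values are as follows.

| $\rho$ | 0 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|
| Growth rate of individual log-odds | 0.549 | 0.549 | 0.549 | 0.549 |
| Fixed-$q$ exponent $I(0)$ | 0.144 | 0.144 | 0.144 | 0.144 |
| Growth rate of common belief, $\kappa$ | 0.099 | 0.039 | 0.007 | 0.549 |

The first two rows do not distinguish these information structures. Yet when the penalty is large, agents who share nine draws in ten must wait about fourteen times as long as agents with independent signals.

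The example also shows that the error term in Proposition 2(a) has the right order. Let $\rho=0$, and write $D(y\|\alpha)$ for binary relative entropy, so that $\kappa=D(y^*\|\alpha)=d(y^*)$. Put $j=\lfloor ty^*-(\log t)/(6\beta)\rfloor$. Let $F_t$ be the event that the parameter is $\theta$ and each agent has seen at most $j$ wrong signals.

On $F_t$, each agent assigns probability at most $e^{-\beta(t-2j)}\le t^{-1/3}e^{-\kappa t}$ to the wrong parameter. By Stirling's formula and the geometric decay of binomial probabilities beyond $j$, the probability given $\theta$ that the other agent has seen more than $j$ wrong signals is $O(t^{-1/2}e^{-tD(j/t\|\alpha)})$. The slope of $D(\cdot\|\alpha)$ is less than $\beta$ on $[\alpha,y^*]$, so this probability is also $O(t^{-1/3}e^{-\kappa t})$.

Proposition 1 therefore gives $L_t\ge\kappa t+\frac13\log t-O(1)$ on $F_t$. Almost surely, for all large $t$, the event $F_t$ occurs and, by Proposition 4(b), $\hat\Lambda_t=\kappa$. So the error term cannot be replaced by $o(\log t)$.
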